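# The Benefits of Folding for Polynomial Decoders: Identifiability without Injectivity or a Known Latent Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a polynomial decoder $f:\mathbb R^r\to\mathbb R^d$ is determined by the distribution of $f(Z)$, if the distribution of the latent vector $Z$ is also unknown. For general decoders of degree $q$, the existing guarantee requires injectivity and at least $\binom{r+q}{q}$ outputs. We show that *two* outputs suffice, for every latent dimension $r$ and every degree $q\ge3$. The latent density can be any smooth, positive, rapidly decreasing function. A generic decoder is then identifiable up to an affine change of latent coordinates if and only if it has a real critical point, which it always has when $q$ is even or $d>r$. With three outputs and independent latent coordinates from a broad class, the ambiguity reduces to permutation, scaling and translation. This gives identifiability of overcomplete nonlinear independent component analysis without auxiliary variables. The proof reconstructs the decoder from the singularities of the observed distribution.

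## 1 Introduction

Representation learning assumes that observations are produced from latent variables by a decoder, $X=f(Z)$. A basic question is whether the distribution of $X$ determines $f$. Without restrictions it does not, even if the coordinates of $Z$ are independent (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Positive results add auxiliary observations (Khemakhem et al., 2020) or restrict the decoder (Buchholz et al., 2022; Kivva et al., 2022). Polynomial decoders have a special place in this theory. Ahuja et al. (2023) identified them up to an affine map with almost no assumption on the latent distribution, and used this as the first step toward recovering latent causal variables.

These results require a decoder that can be inverted, at least on part of its range. The polynomial result asks for a coefficient matrix of full column rank, so a general cubic decoder with 100 latent variables needs 176,851 outputs. Linear theory has no such restriction: a mixing matrix can be identified with more sources than sensors (Eriksson and Koivunen, 2004). This leaves open the following question. *Can a nonlinear decoder be identified when it is not injective and its latent distribution is unknown?*

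We answer this question for generic polynomial decoders of degree at least three and smooth latent densities. Two outputs are enough, however many latent variables there are. The latent variables may be dependent, and a single observational distribution is used.

The information comes from the points where the decoder folds its latent space. Each fold leaves a singularity, or *caustic*, in the observed distribution. A smooth positive latent density changes the intensity of a caustic but cannot move it. We prove that an arbitrarily small piece of the caustic determines the decoder.

## 2 Setting and main contributions

Let $\mathcal P$ be the space of real polynomials of degree at most $q$ in $r$ variables. Throughout, $r\ge1$, $q\ge3$ and $d\ge2$.

A *model* is a pair $(f,p)$, where $f\in\mathcal P^d$ and $p$ is a Schwartz probability density on $\mathbb R^r$. This means that $p$ is smooth, and that $p$ and all its derivatives decay faster than every inverse power of $|z|$. Examples include Gaussian mixtures, products of logistic densities and smooth densities of compact support. The model generates

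$$X=f(Z),\qquad Z\sim p .$$

Two models are *equivalent* if they generate the same distribution. An invertible affine change of latent coordinates always gives an equivalent model, so this ambiguity cannot be removed without further assumptions.

A property holds for *generic* $f$ if it holds outside a proper algebraic subset of $\mathcal P^d$. Such a subset has Lebesgue measure zero. Our exceptional set does not depend on $p$, and the competing model need not be generic.

Our **main contributions** are as follows.

- We characterize the generic decoders that are identifiable up to an affine map under an unknown positive latent density. They are exactly those with a real critical point (Theorem 3.2).
- We show that this condition is automatic in even degree and whenever $d>r$ (Proposition 3.3). When $d>r$, the whole latent distribution is identified too.
- For independent sources and $d\ge3$, we identify the decoder up to permutation, scaling and translation of the sources, under an explicit condition on their densities. Within the class of Gaussian-mixture sources, we also identify every source distribution (Theorem 3.5).

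**Other related works –** Linear independent component analysis (ICA) is treated by Comon (1994) and, in the overcomplete case, by Eriksson and Koivunen (2004). Kivva et al. (2022) weaken injectivity for piecewise affine decoders with Gaussian-mixture priors, but need a region of the range on which preimages are unique. Recent work considers orthogonality constraints on the Jacobian (Simon et al., 2026) and latent variable models with flexible latent distributions (Cui and Xu, 2026).

Chen et al. (2022) give efficient algorithms for smoothed quadratic and low-rank polynomial decoders. They assume a rotation-invariant latent distribution and many more outputs than latent variables. Grünbaum (1975) showed that even with Gaussian input, inequivalent cubics can have the same distribution.

Recovering a map from its critical values is a classical theme in geometry. It includes Chisini's problem for coverings of the plane (Kulikov, 1999) and the reconstruction of a surface from its outline (D'Almeida, 1992; Forsyth, 1996). We take from the latter works the strategy of first recovering the embedding of the critical curve. For independent sources we use Abel's method for functional equations, in the form familiar from web geometry (Pereira and Pirio, 2015).

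## 3 Statement of the results

### 3.1 Identifiable and non-identifiable decoders

**Definition 3.1.** The *critical set* of $f$ is
$$\Sigma_f=\{z\in\mathbb R^r:\operatorname{rank}Df(z)<d\}.$$
The model $(f,p)$ *folds* if $p(z)>0$ for some $z\in\Sigma_f$.

**Theorem 3.2.** *For generic $f\in\mathcal P^d$ and every Schwartz density $p$, the following hold.*

*(i) Suppose that $(f,p)$ folds, and let $(g,\rho)$ be any equivalent model. There is a unique invertible affine map $T(z)=Az+b$ such that*
$$g\circ T=f. \tag{1}$$
*Moreover,*
$$p(z)=|\det A|\,\rho(Tz)\qquad\text{for all }z\in\Sigma_f. \tag{2}$$

*(ii) If $\Sigma_f$ is empty, then $(f,p)$ is equivalent to a model with a linear decoder, so $f$ is not identifiable up to an affine map.*

If $p$ is positive everywhere, the two cases are exhaustive. The competitors include all models with smaller degree or fewer latent variables, since unused variables can be added. In case (i), no such smaller model fits the data.

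The theorem also holds when $X$ is observed with additive independent noise of a known distribution whose characteristic function has no zeros. One simply divides by that characteristic function.

### 3.2 Characterization of folding through degree and dimension

**Proposition 3.3.** *If $q$ is even or $d>r$, then $\Sigma_f\neq\emptyset$ for generic $f$. If $q$ is odd and $d\le r$, each of the conditions $\Sigma_f=\emptyset$ and $\Sigma_f\ne\emptyset$ holds on a nonempty open set of decoders.*

For example, a generic quartic map $\mathbb R^r\to\mathbb R^2$ is identifiable for every $r$ and every positive Schwartz latent density.

### 3.3 Comparison between injective and non-injective decoders

There are three regimes.

- **More outputs than latent variables ($d>r$).** Every point is critical, so (2) identifies the entire latent density. Thus $r+1$ outputs replace the $\binom{r+q}{q}$ required by the full-rank condition of Ahuja et al. (2023). Their theorem, unlike ours, needs no smoothness and applies to every full-rank decoder.
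- **At least two outputs ($2\le d\le r$).** A generic folding decoder is still identified. When $d<r$, this happens although a typical observation has a continuum of preimages.
- **One output.** The theorem fails. Take $r=1$ and any quartic $f$ with $f''>0$ and minimum $m$. Then $f=m+\phi^2$ for a smooth increasing bijection $\phi$, and $\phi(Z)$ has a Schwartz density. The decoder $w\mapsto m+w^2$ therefore fits the same data.

Genericity cannot be dropped. For a standard Gaussian on $\mathbb C=\mathbb R^2$, the decoders $z^3$ and $z|z|^2$ generate the same distribution, but only the second is injective. The degree bound on the competitor is also needed, since one can compose with $(z_1,z_2)\mapsto(z_1,z_2+z_1^2)$.

### 3.4 From affine identifiability to independent components

Suppose now that the latent coordinates are independent, with unknown marginal densities.

**Definition 3.4.** A smooth function on an interval is *D-finite* if it satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. A density $p_i$ on $\mathbb R$ is *non-special* if $\log p_i$ is not D-finite on any open interval where $p_i>0$.

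Logistic and hyperbolic secant densities are non-special. So is every finite Gaussian mixture other than a single Gaussian (Lemma A.7).

**Theorem 3.5.** *Let $r\ge2$ and $d\ge3$, and let $f$ be generic. Suppose that $(f,p)$ folds and that $p=\prod_i p_i$ with every $p_i$ non-special. Let $(g,\rho)$ be any equivalent model with $\rho=\prod_j\rho_j$.*

*(i) The matrix $A$ in Theorem 3.2 is a permutation matrix times a diagonal matrix.*

*(ii) If all the $p_i$ and $\rho_j$ are finite Gaussian mixtures, with any numbers of components, then $\rho$ is the density of $TZ$.*

The number of sources is unrestricted. In part (ii), three observed variables determine both the nonlinear mixing and the distributions of all the sources.

## 4 Main proof ideas

This section is informal. Complete proofs are in Appendix A.

### 4.1 Identification by caustics: heuristic argument

Consider two outputs and their projection $u_s=f_1+sf_2$. The data determine the distribution of $u_s(Z)$ for every real $s$. A nondegenerate critical point $z(s)$ of $u_s$ creates a singularity of this distribution at the critical value
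$$\lambda(s)=u_s(z(s)).$$
The location $\lambda(s)$ depends only on the decoder. The strength of the singularity is proportional to $p(z(s))$.

A competitor with a Schwartz density can create singularities only at its own critical values. Hence $\lambda(s)$ is also a critical value of $g_1+sg_2$. The two unknown densities have disappeared from this statement.

### 4.2 Reconstruction from the critical curve

For generic $f$, the complex critical points of all the polynomials $u_s$ form one irreducible curve $\Gamma$. Agreement along a real arc therefore extends to all $(q-1)^r$ complex critical values. This is the largest number that Bézout's theorem allows. It forces the competitor to have exactly one critical point $w$ for each value, so $w$ is a rational function on $\Gamma$.

We then count poles. At each point at infinity of $\Gamma$ the output diverges, so $w$ has a pole there. A second application of Bézout's theorem shows that these poles are simple and that there are no others. The only functions on $\Gamma$ with such poles are affine functions of $z$. This gives $w=Az+b$.

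**Independent sources –** Taking logarithms in (2) gives a linear relation among functions of one variable each. With three outputs, this relation holds on a surface. Differentiating it shows that if the direction of source $i$ is not a row direction of $A$, then $\log p_i$ is D-finite.

## 5 Conclusions

Generic polynomial decoders of degree at least three can be identified from two outputs, without injectivity and without knowing the latent distribution. For positive Schwartz densities, a real critical point is necessary and sufficient. A third output identifies the directions of independent non-special sources.

These are statements about distributions, and they do not provide an efficient algorithm or a sample bound. We do not treat quadratic decoders or competitors with more than $r$ latent variables. The condition in Theorem 3.5 is stronger than non-Gaussianity, and we do not know whether non-Gaussianity alone suffices when $d\le r$.

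## References

- K. Ahuja, D. Mahajan, Y. Wang and Y. Bengio. Interventional causal representation learning. *ICML*, 2023.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Buchholz, M. Besserve and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- S. Chen, J. Li, Y. Li and A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.
- C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.
- J. D'Almeida. Courbe de ramification de la projection sur $\mathbb P^2$ d'une surface de $\mathbb P^3$. *Duke Mathematical Journal*, 65, 1992.
- J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.
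- D. A. Forsyth. Recognizing algebraic surfaces from their outlines. *International Journal of Computer Vision*, 18, 1996.
- W. Fulton. *Intersection Theory*. Springer, second edition, 1998.
- F. A. Grünbaum. Cubic forms in Gaussian variables. *Illinois Journal of Mathematics*, 19, 1975.
- R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12, 1999.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- V. S. Kulikov. On Chisini's conjecture. *Izvestiya: Mathematics*, 63, 1999.
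- F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation*, 24, 1987.
- J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
- M. C. Simon, P. Frossard and C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

## A Mathematical proofs

### A.1 Notations and standard tools

Set $e=q-1$ and $\mu=e^r$. Since $q\ge3$, we have $e\ge2$ and $q<2e$. For $t\in\mathbb R^d$, write $f_t=\sum_a t_af_a$. Critical points and values of scalar polynomials are complex unless we call them real. A system of equations is *transversal* if its differentials are linearly independent at every solution.

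We use the following standard facts.

**Elimination** (Chevalley and Tarski–Seidenberg; see Hartshorne, 1977, and Bochnak et al., 1998). Sets defined by polynomial conditions and quantifiers are constructible over $\mathbb C$ and semialgebraic over $\mathbb R$. Such a set of measure zero lies in a proper algebraic subset. So does the complement of a constructible set with nonempty interior. An infinite constructible subset of an irreducible curve is cofinite. A positive semialgebraic function of $R$ exceeds some power $R^{-m}$ for large $R$.

**Bertini–Sard.** Consider a finite-dimensional vector space of systems of $n$ equations on a manifold. If evaluation at each point is surjective, then almost every system is transversal.

**Bézout** (Fulton, 1998; Morgan and Sommese, 1987). A system of $r$ equations of degree at most $e$ on $\mathbb C^r$ has at most $\mu$ isolated solutions, counted with multiplicity. On $\mathbb P^r\times\mathbb P^1$, a system of $r$ equations of bidegree $(e,1)$ and one of bidegree $(1,0)$ has at most $re^{r-1}$ isolated solutions. Equality holds if it is transversal.

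**Stationary phase** (Hörmander, 1990, Theorem 7.7.5). Let $G$ be real and smooth, and let $a$ be smooth with compact support. If the only critical point of $G$ in that support is a nondegenerate point $z^*$, then
$$\lim_{\xi\to+\infty}\Big(\frac{\xi}{2\pi}\Big)^{r/2}\Big|\int a\,e^{i\xi G}\Big|=\frac{|a(z^*)|}{|\det\nabla^2G(z^*)|^{1/2}}.$$

### A.2 Two algebraic lemmas

Call a polynomial of degree at most $q$ on $\mathbb C^r$ *simple* if it has $\mu$ distinct critical values.

**Lemma A.1.** *A polynomial $G$ of degree at most $q$ has at most $\mu$ critical values. If $G$ is simple, it has exactly $\mu$ critical points, all nondegenerate, and the identity is the only invertible affine map $T$ with $G\circ T=G$. Simple polynomials form a nonempty open set.*

*Proof.* Give an algebraic subset of $\mathbb C^r$ the weight $\sum_C e^{\dim C}\deg C$, summed over its irreducible components. Imposing an equation of degree at most $e$ does not increase the weight. Indeed, each component $C$ is kept, removed, or replaced by components of one lower dimension and total degree at most $e\deg C$. Hence the critical set of $G$ has weight at most $\mu$, and its intersection with any affine hyperplane has weight at most $e^{r-1}$.

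The polynomial $G$ is constant on each component of its critical set, which proves the first claim. If $G$ is simple, there are $\mu$ components, each of weight one. Since $e\ge2$, they are points. By Bézout they have multiplicity one, so they are nondegenerate.

These points do not lie in a hyperplane, because $e^{r-1}<\mu$. An invertible affine map preserving $G$ fixes each of them, since their values are distinct. It is therefore the identity.

Openness follows from the implicit function theorem. Finally, $\sum_i c_i(z_i^q/q-z_i)$ has critical values $(1/q-1)\sum_i c_i\zeta_i$, where $\zeta_i^e=1$. These are distinct if the $c_i$ grow fast enough. ∎

**Lemma A.2.** *Let $a,b\ge1$, and let $\Gamma\subset\mathbb P^a\times\mathbb P^b$ be defined by a transversal system of $n=a+b-1$ equations of bidegree $(e,1)$. Then $\Gamma$ is a smooth irreducible curve. For $0\le k<2e$, restriction is a bijection from the forms of degree $k$ on $\mathbb P^a$ to $H^0(\Gamma,\mathcal O(k,0))$.*

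*Proof.* The Koszul resolution of the twisted ideal sheaf $\mathcal I_\Gamma(k,0)$ has terms
$$K_j=\mathcal O(k-je,-j)^{\oplus\binom nj},\qquad 1\le j\le n.$$
On projective space, $\mathcal O(-1)$ has no cohomology, and any negative twist has cohomology only in top degree (Hartshorne, 1977, Theorem III.5.1). By the Künneth formula, $K_1$ has no cohomology. For $j\ge2$ both twists are negative, so $K_j$ has cohomology only in degree $n+1$.

Thus $H^{j-1}(K_j)=H^j(K_j)=0$ for every $j$. Splitting the resolution into short exact sequences gives $H^0(\mathcal I_\Gamma(k,0))=H^1(\mathcal I_\Gamma(k,0))=0$, which is the asserted bijection.

The case $k=0$ shows that $\Gamma$ is nonempty and connected. It is smooth by transversality, hence irreducible. ∎

### A.3 One branch of critical values determines a pair of polynomials

For $u=(u^0,u^1)\in\mathcal P^2$, put $u_s=u^0+su^1$. Use coordinates $([z_0:z],[s_0:s_1])$ on $\mathbb P^r\times\mathbb P^1$. Define $\Gamma(u)$ by
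$$s_0\,\partial_iu^0+s_1\,\partial_iu^1=0,\qquad 1\le i\le r, \tag{3}$$
with each derivative homogenized to degree $e$. Its points with $z_0=s_0=1$ are the pairs $(z,s)$ with $\nabla u_s(z)=0$.

Call $u$ *admissible* if:

- **(A1)** The system (3) is transversal, both alone and together with $z_0=0$.
- **(A2)** The degree-$q$ parts of $u^0$ and $u^1$ have no common zero on $\Gamma(u)\cap\{z_0=0\}$.
- **(A3)** The polynomial $u^0$ is simple.

**Proposition A.3.** *Let $u\in\mathcal P^2$ be admissible and $v\in\mathcal P^2$ arbitrary. Suppose that $u_s$ and $v_s$ have a common critical value for infinitely many $s$. Then $v\circ T=u$ for an invertible real affine map $T$.*

*Proof.* By Lemma A.2, $\Gamma=\Gamma(u)$ is a smooth irreducible curve. By (A1) and Bézout, the divisor $E$ cut out by $z_0=0$ consists of $re^{r-1}$ distinct points.

**Step 1: matching the critical points.** The set of $s\in\mathbb C$ for which $u_s$ is simple is constructible and contains a neighborhood of zero. It is therefore cofinite.

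The set of $(z,s)\in\Gamma$ for which $u_s(z)$ is a critical value of $v_s$ is constructible and infinite, so it is cofinite too. Consequently, for all but finitely many $s$, all $\mu$ critical values of $u_s$ are critical values of $v_s$. Both polynomials are then simple.

Let $\Gamma^\circ$ be the cofinite set of affine points of $\Gamma$ above these values of $s$. By Lemma A.1, each $(z,s)\in\Gamma^\circ$ determines a unique $w\in\mathbb C^r$ with
$$\nabla v_s(w)=0,\qquad v_s(w)=u_s(z). \tag{4}$$
This map has a constructible graph. Since we are in characteristic zero, it agrees with a rational map outside a finite set, which we remove from $\Gamma^\circ$. The map $(z,s)\mapsto(w,s)$ is injective on $\Gamma^\circ$, because the critical value determines $z$.

**Step 2: matching the outputs.** On $\Gamma^\circ$, the parameter $s$ is a local coordinate. Differentiate $v_s(w)=u_s(z)$ with respect to $s$. Both gradient terms vanish, leaving $v^1(w)=u^1(z)$. With (4), this gives
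$$v(w)=u(z)\qquad\text{on }\Gamma^\circ. \tag{5}$$

**Step 3: counting poles.** Let $D$ be the divisor on $\Gamma$ whose multiplicity at a point is the largest pole order of $w_1,\dots,w_r$ there. By (A2), some coordinate of $u(z)$ has a pole at each point of $E$. By (5), so does some coordinate of $w$. Hence $D\ge E$.

For a general linear form $\ell$, the function $\ell(w)$ has polar divisor $D$. It therefore takes a general value $c$ at $\deg D$ distinct points of $\Gamma^\circ$. By injectivity, these give $\deg D$ distinct solutions $(w,s)$ of
$$\nabla v_s(w)=0,\qquad \ell(w)=c.$$
Each solution is isolated. Indeed, the Hessian of $v_s$ is invertible there, so the first $r$ equations locally define a single branch $w(s)$, on which $\ell(w)$ is nonconstant. Bézout now gives
$$\deg D\le re^{r-1}=\deg E.$$
Thus $D=E$.

**Step 4: recovering the affine map.** Each $z_0w_i$ is now a global section of $\mathcal O(1,0)$ on $\Gamma$. Lemma A.2 with $k=1$ gives $w=Az+b=:T(z)$, with complex $A$ and $b$.

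By (5), the coordinates of $v\circ T-u$ vanish on $\Gamma$. They have degree at most $q<2e$, so they vanish identically by Lemma A.2.

The matrix $A$ is invertible. Otherwise $u^0$ would be constant along a direction, and its critical points would not be isolated. Finally, the complex conjugate of $T$ also satisfies $v^0\circ\overline T=u^0$. Lemma A.1 gives $T^{-1}\overline T=\mathrm{id}$, so $T$ is real. ∎

### A.4 The exceptional set

**Admissible pairs.** The left side of (3) can take any value at any point, as $u$ ranges over complex pairs. At infinity this holds because the gradient of a form of degree $q$ at a nonzero point can be prescribed arbitrarily. Bertini–Sard, applied on $\mathbb P^r\times\mathbb P^1$ and on $\{z_0=0\}$, gives (A1) generically.

Bertini–Sard also shows that two generic forms of degree $q$ have independent gradients at every common nonzero root. On $\Gamma(u)\cap\{z_0=0\}$ these gradients are dependent, so (A2) holds generically. Lemma A.1 gives (A3) generically. There is therefore a nonzero polynomial $\Delta$ on $\mathcal P^2$ such that $\Delta(u)\ne0$ implies admissibility.

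**Triples.** Let $r\ge2$. For $u\in\mathcal P^3$, consider the $r$ homogenized equations
$$s_0\nabla u^0+s_1\nabla u^1+s_2\nabla u^2=0\qquad\text{on }\{z_i=cz_0\}\times\mathbb P^2\cong\mathbb P^{r-1}\times\mathbb P^2. \tag{6}$$
By the same argument, there is a nonzero polynomial $\Delta_3$ on $\mathcal P^3$ whose nonvanishing makes (6) transversal for $c=0$ and every $i$. Since the ambient space is projective, failure of transversality is a Zariski-closed condition on $c$. The system is then transversal for all but finitely many $c$.

**Real critical points.** Let
$$\mathcal X_f=\{(z,t)\in\mathbb R^r\times(\mathbb R^d\setminus\{0\}):\nabla f_t(z)=0\}.$$
Its projection to $\mathbb R^r$ is $\Sigma_f$. Call $(z,t)\in\mathcal X_f$ *regular* if $H=\nabla^2f_t(z)$ is invertible and no row of $H^{-1}Df(z)^\top$ is zero.

**Lemma A.4.** *For generic $f$, the regular pairs are dense in $\mathcal X_f$.*

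*Proof.* By Bertini–Sard, for almost every $f$ the set $\mathcal X_f$ is empty or a manifold of dimension $d$.

Fix $(z,t)$. The condition $\nabla f_t(z)=0$ defines a subspace of codimension $r$ in $\mathcal P^d$. Non-regularity is a proper algebraic condition on this subspace. Indeed, we can prescribe $H=I$ and make every row of $Df(z)^\top$ a nonzero vector orthogonal to $t$, since $d\ge2$.

The non-regular triples $(f,z,t)$ thus form a semialgebraic set of dimension at most $\dim\mathcal P^d+d-1$. For almost every $f$, its fiber has dimension at most $d-1$ and is nowhere dense in $\mathcal X_f$. The set of $f$ for which density fails is semialgebraic of measure zero, so it lies in a proper algebraic subset. ∎

From now on, *generic* means that $f$ satisfies Lemma A.4 and $\Delta(f_1,f_2)\ne0$. When $r\ge2$ and $d\ge3$, we also require $\Delta_3(f_1,f_2,f_3)\ne0$.

Call a regular pair $(z,t)$ *good* if the polynomial $t'\mapsto\Delta(f_t,f_{t'})$ is nonzero. When $r\ge2$ and $d\ge3$, require the same of $(t',t'')\mapsto\Delta_3(f_t,f_{t'},f_{t''})$. These conditions exclude a proper algebraic set of $t$. Near a regular pair, $t$ can be varied freely by the implicit function theorem. Hence good pairs are dense in $\mathcal X_f$. At a good pair, $f_t$ is simple.

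### A.5 Reading critical values from the distribution

**Lemma A.5.** *Let $G$ be a real polynomial, and let $Z$ have a Schwartz density $p$. Let $\chi$ be smooth and supported in a compact interval $K$. Put*
$$J(\xi)=\Big(\frac{\xi}{2\pi}\Big)^{r/2}\Big|\mathbb E\big[\chi(G(Z))\,e^{i\xi G(Z)}\big]\Big|.$$
*If $G^{-1}(K)$ contains no real critical point, then $J(\xi)\to0$ as $\xi\to+\infty$. If it contains exactly one, a nondegenerate point $z^*$ with $\chi(G(z^*))=1$, then*
$$J(\xi)\longrightarrow p(z^*)\,|\det\nabla^2G(z^*)|^{-1/2}.$$

*Proof.* Let $S$ be a nonempty closed semialgebraic set containing no critical point. The minimum of $|\nabla G|$ on $S\cap\{|z|\le R\}$ is positive and semialgebraic in $R$. Hence $|\nabla G(z)|\ge c(1+|z|)^{-m}$ on $S$ for some $c,m>0$.

If $a$ is a Schwartz function supported in $S$, it follows that
$$La=\operatorname{div}\big(a\,\nabla G/|\nabla G|^2\big)$$
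is another such function. Integration by parts gives $\int ae^{i\xi G}=(i/\xi)\int (La)e^{i\xi G}$. By iteration, the integral decays faster than every inverse power of $\xi$.

Now take the Schwartz function $a=\chi(G)p$. In the first case, use $S=G^{-1}(K)$. In the second, split $a$ with a cutoff that is supported near $z^*$ and equals one on a small open ball $B$ around it. Stationary phase gives the limit for the local part. The remainder is supported in $G^{-1}(K)\setminus B$ and is negligible. ∎

### A.6 Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2(i).* Since good pairs are dense, we can choose one, $(z^*,t)$, with $p(z^*)>0$. Take any $t'$ with $\Delta(f_t,f_{t'})\ne0$, and set
$$u=(f_t,f_{t'}),\qquad v=(g_t,g_{t'}).$$
For small real $s$, the polynomial $u_s$ is simple and has a real critical point $z(s)$ near $z^*$ with $p(z(s))>0$. Let $\lambda(s)$ be its critical value.

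Suppose that $\lambda(s)$ is not a critical value of $v_s$. Both polynomials have finitely many critical values. We can thus choose an interval $K$ around $\lambda(s)$ that contains no other critical value of $u_s$ and none of $v_s$. Take $\chi$ supported in $K$ with $\chi(\lambda(s))=1$. By Lemma A.5, $J$ has a positive limit for $(u_s,p)$ and limit zero for $(v_s,\rho)$. This is impossible, because equivalent models give the same $J$.

Proposition A.3 now gives an invertible real affine map $T_{t'}$ with
$$g_t\circ T_{t'}=f_t,\qquad g_{t'}\circ T_{t'}=f_{t'}.$$
Since $f_t$ is simple, the first equation determines this map uniquely, by Lemma A.1. It is therefore independent of $t'$. The permitted vectors $t'$ span $\mathbb R^d$, which proves (1) and uniqueness.

Put $\tilde p=|\det A|\,\rho\circ T$. The models $(f,p)$ and $(f,\tilde p)$ are equivalent. At any good pair $(z,t)$, apply Lemma A.5 to $f_t$ with each density, using an interval that isolates the critical value $f_t(z)$. This gives $p(z)=\tilde p(z)$. Density of good pairs and continuity prove (2). ∎

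*Proof of Theorem 3.2(ii).* If $\Sigma_f$ is empty, then $d\le r$ and $\det(Df\,Df^\top)>0$ everywhere. As in Lemma A.5, this determinant is at least $c(1+|z|)^{-m}$. The columns $V_k$ of $Df^\top(Df\,Df^\top)^{-1}$ and all their derivatives therefore grow at most polynomially. They satisfy
$$V_k\cdot\nabla e^{i\langle\xi,f\rangle}=i\xi_k\,e^{i\langle\xi,f\rangle}.$$
Integration by parts shows that $\int a\,e^{i\langle\xi,f\rangle}$ decays faster than every inverse power of $|\xi|$, for every Schwartz function $a$.

Every derivative of the characteristic function of $X$ is an integral of this form. That function is thus Schwartz, and so is the density of $X$. Take as the new latent vector $X$ followed by $r-d$ independent standard Gaussians, and as the decoder the projection to the first $d$ coordinates. This decoder is not an affine reparametrization of $f$, because the simple polynomial $f_1$ is nonlinear. ∎

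*Proof of Proposition 3.3.* If $d>r$, every point is critical. If $q$ is even, the simple polynomial $f_1$ has an odd number $\mu$ of complex critical points. Conjugation fixes one of them, and this point belongs to $\Sigma_f$.

Let $q$ be odd and $d\le r$. The decoder $f_k(z)=z_k(1+|z|^{q-1})$, $1\le k\le d$, has a Jacobian whose smallest singular value is at least $1+|z|^{q-1}$. All nearby decoders therefore have an empty critical set. On the other hand, if $f_1=|z|^2$, its nondegenerate real critical point persists under small perturbations. ∎

### A.7 Proof of Theorem 3.5

A *Nash function* is a real-analytic function that is algebraic over the polynomials.

**Lemma A.6 (Abel's method).** *Let $m\ge2$, and let $x_1,\dots,x_m$ be Nash functions on a disc in $\mathbb R^2$, with $dx_1\wedge dx_k\not\equiv0$ for every $k\ge2$. If smooth functions $\phi_k$ satisfy $\sum_k\phi_k(x_k)=0$ on the disc, then $\phi_1$ is D-finite on some open interval in the range of $x_1$.*

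*Proof.* We may shrink the disc freely. If $dx_k\wedge dx_l\equiv0$ for some $k,l\ge2$, then locally one function is a smooth function of the other, and we merge the two terms. We can thus assume that the differentials $dx_k$ are pairwise independent at every point.

The tensor of $m$-th derivatives of the relation is
$$\sum_k\phi_k^{(m)}(x_k)\,(dx_k)^{\otimes m}+\sum_k\sum_{j<m}\phi_k^{(j)}(x_k)\,R_{kj}=0,$$
where the $R_{kj}$ have Nash entries. The tensors $(dx_k)^{\otimes m}$ are linearly independent, by the Vandermonde determinant. On a smaller disc, we can therefore express each $\phi_k^{(m)}(x_k)$ as a linear combination of the $\phi_l^{(j)}(x_l)$, $j<m$, with Nash coefficients.

Restrict to a line segment on which $x=x_1$ is a coordinate. The vector $\Phi=(\phi_k^{(j)}(x_k))_{k\le m,\,0\le j<m}$ satisfies $\Phi'=M(x)\Phi$. The entries of $M$ lie in a finite extension $L$ of $\mathbb R(x)$, and $L$ is closed under differentiation.

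Hence $\phi_1^{(n)}=c_n\cdot\Phi$ with $c_n\in L^{m^2}$, for every $n$. This space has finite dimension over $\mathbb R(x)$, so the $c_n$ are linearly dependent. Clearing denominators gives the differential equation. ∎

**Lemma A.7.** *Let $h$ be meromorphic on $\mathbb C$ and positive on a real interval on which $\log h$ is D-finite. Then $h$ has finitely many zeros and poles. If $h$ is also a ratio of finite Gaussian mixtures, then $\log h$ is a polynomial of degree at most two.*

*Proof.* A D-finite function continues analytically along every path that avoids the zeros of the leading coefficient of its equation. Thus $h'/h$ has finitely many poles, which is the first claim.

A ratio $h=h_1/h_2$ of Gaussian mixtures has order at most two. Hadamard's factorization then gives $h=R\exp(Q)$, with $R$ rational and $\deg Q\le2$. Exponentials of polynomials that are distinct modulo constants are linearly independent over $\mathbb C(x)$. Comparing coefficients in $h_1=R\exp(Q)h_2$ shows that $R$ is constant. ∎

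Logistic and hyperbolic secant densities have infinitely many complex poles, so they are non-special. Taking $h_2$ to be a single Gaussian shows that every non-Gaussian finite Gaussian mixture is non-special.

*Proof of Theorem 3.5.* Choose a good pair $(z^*,t)$ with $p(z^*)>0$, and let $H=\nabla^2f_t(z^*)$. Choose $t',t''$ such that
$$\Delta(f_t,f_{t'})\ne0,\qquad\Delta_3(f_t,f_{t'},f_{t''})\ne0,$$
and such that every entry of $H^{-1}Df(z^*)^\top t'$ is nonzero.

For $s=(s_1,s_2)$ in a small disc, let $z(s)$ be the critical point of $f_{t+s_1t'+s_2t''}$ near $z^*$. This is a Nash map into $\Sigma_f$, with $\partial z/\partial s_1(0)=-H^{-1}Df(z^*)^\top t'$. After shrinking the disc, $p(z(s))>0$ and no $dz_i$ vanishes.

**Claim.** *If a linear form $\ell$ is not a multiple of $z_i$, then $dz_i\wedge d\ell(z)\not\equiv0$ on the disc.*

Otherwise $\ell(z(s))$ is constant on each level arc of $z_i(s)$. Choose an attained level $c$ for which (6) is transversal, with $u=(f_t,f_{t'},f_{t''})$. By Lemma A.2, that system defines an irreducible curve. The level arc gives infinitely many of its points, and a linear form $\ell(z)-c'z_0$ vanishes on all of them. The form thus vanishes on the curve. By Lemma A.2 with $k=1$, it vanishes on the whole hyperplane $z_i=cz_0$. Then $\ell$ is a multiple of $z_i$, which proves the claim.

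**Part (i).** Taking logarithms in (2) gives, on the disc,
$$\sum_k\log p_k(z_k(s))-\sum_j\log\rho_j\big((Tz(s))_j\big)-\log|\det A|=0. \tag{7}$$
Suppose that no row of $A$ is a multiple of the $i$-th coordinate vector. By the claim, Lemma A.6 applies to (7) with $x_1=z_i$ and $\phi_1=\log p_i$, the constant being absorbed into another term. This contradicts the assumption that $p_i$ is non-special.

Every coordinate direction therefore occurs among the $r$ rows of $A$, which proves (i).

**Part (ii).** By (i), the density $\tilde p=|\det A|\,\rho\circ T$ is a product of Gaussian mixtures $\tilde p_i$. Put $\phi_i=\log(p_i/\tilde p_i)$. Equation (7) becomes
$$\sum_i\phi_i(z_i(s))=0.$$
By the claim and Lemma A.6, each $\phi_i$ is D-finite on an interval. By Lemma A.7, each is a polynomial of degree at most two.

The polynomial $\sum_i\phi_i(z_i)$ vanishes along the arc $z(s_1,0)$, and hence on the irreducible curve $\Gamma(f_t,f_{t'})$. Its degree is less than $2e$, so it is zero by Lemma A.2. Thus $p=\tilde p$, and $\rho$ is the density of $TZ$. ∎
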